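# Which Non-linear Targets Can the Lasso Select From? Necessary and Sufficient Conditions and Exact Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Ray and Guo (2016) showed that the linear Lasso can select the right features when the response is a non-linear function of a Gaussian index. Their theorem and its high-dimensional counterpart give sufficient conditions, and both assume a finite fourth moment. We determine exactly which links and noise distributions permit sign consistency, with no moment or smoothness assumption. There is one criterion for deterministic penalties and a strictly weaker one for data-dependent penalties. One explicit penalty succeeds whenever any choice does. In particular, it succeeds for every non-constant monotone link with integrable additive noise, however fast the link grows. We also find the exact logarithmic rate of the failure probability, and a sharp high-dimensional threshold that holds uniformly over all links.

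## 1. Introduction

The Lasso (Tibshirani, 1996) fits a linear model, but it is routinely used to select features for targets that are not linear. It is natural to ask how much non-linearity it can tolerate.

Zhang et al. (2016) studied this question for $y_i=g(x_i^Tw)+\epsilon_i$ with Gaussian features and Gaussian noise. They assume the strong irrepresentable condition, $\mathbb Ey_1^4<\infty$, and an almost everywhere differentiable link. For a penalty of order $n^k$ with $k<1$, their Theorem 3.4 bounds the probability of selecting the wrong signs by
$$O(e^{-n^{k_1}})+O(n^{1+k_2-2k}).$$
Here $k_1,k_2<2k-1$, and $k_2\ge0$ is an unspecified constant depending on $g$. They observe numerically that $g(u)=1/u$ defeats the Lasso. They leave open the necessary conditions, non-Gaussian noise, and the case $p>n$.

We address all three questions.

1. **An exact characterization** (Theorem 3.4). Sign consistency is equivalent to the strong irrepresentable condition together with an explicit comparison of three truncated moments. This covers every measurable link and every noise distribution, including those for which the population least squares coefficient does not exist.
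2. **The exact rate** (Theorem 3.5). Under a fourth moment, the failure probability is at most $n^{1-4k+o(1)}$, and this exponent is optimal. For polynomial links it is stretched exponential, with a phase transition in $k$ and explicit constants.
3. **A sharp threshold in growing dimension** (Theorem 3.6). The link affects recovery only through one scalar statistic, whose critical value we identify.

Section 2 gives the model and discusses earlier work. Section 3 contains the results and proofs. Section 4 works out examples, and Section 5 concludes.

## 2. Definitions, Notation and Related Work

**Model setup.** We observe i.i.d. pairs $(x_i,y_i)$, $i\le n$, with
$$x_i\sim\mathcal N(0,\Sigma),\qquad t_i=x_i^Tw,\qquad y_i=g(t_i,\epsilon_i).$$
Here $\Sigma\in\mathbb R^{p\times p}$ is positive definite, $g$ is real-valued and measurable, and $\epsilon_i$ is independent of $x_i$. Rescaling the link, we take $w^T\Sigma w=1$. The vector $w$ has $q$ non-zero entries, where $1\le q<\min(p,n)$. Subscripts $r$ and $z$ refer to the non-zero and zero entries. The Lasso is
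$$\hat w(\lambda)=\arg\min_b\ \|Xb-y\|_2^2+\lambda\|b\|_1,\qquad \lambda=2\ell>0 .$$
Almost surely it is unique for all $\lambda$, because $X$ has a density (Tibshirani, 2013).

**Definition 2.1.** Let $\mathcal S(\lambda)=\{\operatorname{sign}\hat w(\lambda)=\operatorname{sign}w\}$ and $\mathcal S^*=\bigcup_{\lambda>0}\mathcal S(\lambda)$. A penalty sequence $\lambda^n$, possibly data-dependent, is *sign consistent* if $\mathbb P(\mathcal S(\lambda^n))\to1$.

Recovery of $-\operatorname{sign}w$ is covered by replacing $y$ with $-y$. Write $\mu=\mathbb E t_1y_1$ when this exists, and put
$$v=\operatorname{sign}w_r,\quad \gamma=\Sigma_{zr}\Sigma_{rr}^{-1}v,\quad K=v^T\Sigma_{rr}^{-1}v,\quad \Sigma_{z|r}=\Sigma_{zz}-\Sigma_{zr}\Sigma_{rr}^{-1}\Sigma_{rz}.$$
The *strong irrepresentable condition* (IR) is $\|\gamma\|_\infty<1$.

**Definition 2.2.** Let $\varphi(a)=\max(-1,\min(a,1))$. For $x>0$ and $L\in(0,\infty]$, define
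$$m(x)=\mathbb E\,\varphi(t_1y_1/x),\qquad N(x)=\mathbb E[\varphi(t_1y_1/x)^2;\ t_1y_1<0],$$
$$Q_L(x)=\mathbb E[\varphi(y_1/x)^2;\ |t_1|\le L].$$
*Condition* $\mathrm C(L)$ holds if $m(x)>0$ for all large $x$ and
$$N(x)+Q_L(x)=o(m(x))\qquad(x\to\infty).$$

These quantities are always finite. The function $m$ measures alignment between the response and the index, $N$ measures misaligned outliers, and $Q_L$ measures large responses at index values up to $L$.

**Assumptions.** Outside Section 3.4, we fix $p,\Sigma,w,g$ and the noise law. We exclude only the noiseless linear case, in which $y_1$ is almost surely a constant multiple of $t_1$. Limits of random variables are in probability. Positive constants $c,C$ may change from line to line.

### 2.1. Related Work

For linear targets, the irrepresentable condition is due to Zhao and Yu (2006), Meinshausen and Bühlmann (2006), and Zou (2006). Wainwright (2009) obtained sample-size thresholds for Gaussian designs. We use his primal-dual argument and his decomposition of the irrelevant columns. Fan et al. (2014) showed, in a linear model, that heavy-tailed errors force the Lasso to need much stronger signals. Bach (2008) treated the group Lasso.

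For non-linear targets, Brillinger (1982) and Li and Duan (1989) showed that least squares estimates a multiple of $w$. Plan and Vershynin (2016), Thrampoulidis et al. (2015) and Goldstein et al. (2018) developed estimation guarantees from this fact.

The closest selection result is that of Neykov et al. (2016). Assuming $\mathbb Ey_1^4<\infty$ and $\mu\ne0$, they prove signed support recovery from order $q\log(p-q)$ samples, up to unspecified constants. Their theorem is still used in recent work (Xu et al., 2026). They also consider transforming the response, which changes the estimator. We study the untransformed Lasso.

These analyses centre the estimator at $\mu w$, whereas our characterization does not need $\mu$ to exist. It builds on the viewpoint of Kesten and Maller (1994), who characterized divergence in probability of a random walk through truncated moments. Steps 1 and 2 of Proposition 3.3 re-derive a form of their criterion. The additional task here is to compare the walk $\sum t_iy_i$ with the dependent norm $\|y\|_2$, which does not contain the unbounded weights $t_i$. Self-normalized tuning also underlies the square-root Lasso of Belloni et al. (2011).

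## 3. Selection Consistency of the Lasso

### 3.1. Theoretical preparations

We begin by regressing $y$ on the unobserved index $t=Xw$. Put
$$S_n=t^Ty,\quad V_n=\|y\|_2,\quad R=\|t\|_2,\quad \hat\mu=S_n/R^2,\quad D_n=\|y-\hat\mu t\|_2,\quad T_n=n\hat\mu/D_n .$$
Up to a factor tending to one, $T_n$ is the Student statistic of this regression. If $D_n=0$, set $T_n=\infty$ when $\hat\mu>0$ and $T_n=0$ otherwise.

Write $y=\hat\mu t+D_nu$, where $u=u(t,y)$ is a unit vector orthogonal to $t$. Let $G=X_r^TX_r$, and let $\Pi$ project onto the orthogonal complement of the columns of $X_r$. Define
$$U=nG^{-1}X_r^Tu,\qquad \Gamma=nG^{-1}v,\qquad \alpha=v^T\Gamma/K,\qquad \pi=\|\Pi u\|_2 .$$

**Lemma 3.1.**

*(i) There are independent $\zeta,\zeta'\sim\mathcal N(0,\Sigma_{z|r})$, independent of $(X_r,y)$, such that $\mathcal S(2\ell)=\Omega_1\cap\Omega_2$ simultaneously for all $\ell>0$, where*
$$\Omega_1=\{\operatorname{sign}(n\hat\mu w_r+D_nU-\ell\Gamma)=v\},$$
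$$\Omega_2=\{\|\ell\gamma+\pi D_n\zeta+\ell\sqrt{\alpha K/n}\,\zeta'\|_\infty\le\ell\}.$$

*(ii) $X^Tu\sim\mathcal N(0,\Sigma-\Sigma ww^T\Sigma)$ is independent of $(t,y)$. For fixed $p$, $X^Ty=S_n\Sigma w+O_P(V_n)$.*

*(iii) The joint law of $(U,\Gamma,\pi)$ does not depend on the link or the noise. Moreover $\alpha\sim n/\chi^2_{n-q+1}$ and $\pi^2\sim\mathrm{Beta}(\frac{n-q}2,\frac{q-1}2)$, with $\pi=1$ if $q=1$.*

*Proof.* Let $\tilde w=G^{-1}(X_r^Ty-\ell v)$. By the optimality conditions, $\mathcal S(2\ell)$ holds exactly when $\operatorname{sign}\tilde w=v$ and $\|X_z^T(y-X_r\tilde w)\|_\infty\le\ell$. We have
$$n\tilde w=n\hat\mu w_r+D_nU-\ell\Gamma,\qquad y-X_r\tilde w=D_n\Pi u+\ell X_rG^{-1}v .$$
Write $X_z=X_r\Sigma_{rr}^{-1}\Sigma_{rz}+\Xi$. The matrix $\Xi$ has i.i.d. $\mathcal N(0,\Sigma_{z|r})$ rows and is independent of $(X_r,y)$. The vectors $\Pi u$ and $X_rG^{-1}v$ are orthogonal, with norms $\pi$ and $\sqrt{\alpha K/n}$. Applying $\Xi^T$ to their normalizations gives $\zeta,\zeta'$ and proves (i).

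Next write $X=tw^T\Sigma+X'$. The matrix $X'$ has i.i.d. $\mathcal N(0,\Sigma-\Sigma ww^T\Sigma)$ rows and is independent of $(t,y)$. This gives (ii).

For (iii), choose an orthogonal matrix $O=O(t,y)$ with $Ot=Re_1$ and $Ou=e_2$. Then $OX=Re_1w^T\Sigma+OX'$, where $OX'$ is distributed as $X'$ and is independent of $R$. The triple $(U,\Gamma,\pi)$ is a fixed function of $OX$, which proves the first claim. The law of $\alpha$ is the standard inverse Wishart identity. The law of $\pi$ follows by taking $y$ to be standard Gaussian noise independent of $X$. ∎

**Lemma 3.2.** *For some $c>0$, $\mathbb P(cV_n\le D_n\le V_n)\to1$. If $\mathbb Ey_1^2=\infty$, then $D_n/V_n\to1$.*

*Proof.* We have $D_n^2=V_n^2-S_n^2/R^2$. If $\mathbb Ey_1^2<\infty$, use the law of large numbers and the strict inequality $\mu^2<\mathbb Ey_1^2$. Otherwise $V_n^2/n\to\infty$, and for every $M$,
$$\frac{|S_n|}{RV_n}\le\frac{M\sqrt n}{V_n}+\Big(\frac1{R^2}\sum_i t_i^21_{\{|y_i|>M\}}\Big)^{1/2}\to\mathbb E[t_1^2;|y_1|>M]^{1/2}.$$
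Let $M\to\infty$. ∎

The next proposition is the probabilistic core of the characterization.

**Proposition 3.3.**

*(a) If $\mathrm C(\infty)$ holds, there are deterministic $x_n>0$ with $V_n/x_n\to0$ and $S_n/x_n\to\infty$. Conversely, $\mathrm C(\infty)$ holds if there are deterministic $x_n>0$ with $V_n/x_n\to0$ and $\mathbb P(S_n\ge x_n)\to1$.*

*(b) $S_n/V_n\to\infty$ if and only if $\mathrm C(L)$ holds for every finite $L$.*

*Proof.* Put $Z_i=t_iy_i$, $H(x)=\mathbb E\varphi(Z_1/x)^2$ and $V_{n,L}^2=\sum_i y_i^21_{\{|t_i|\le L\}}$. The functions $m,N,Q_L,H$ are continuous and tend to zero, and $H>0$. Since $1-e^{-a}\asymp\min(a,1)$ for $a\ge 0$, evaluating $\mathbb E\exp(-V_{n,L}^2/x_n^2)$ shows that
$$V_{n,L}/x_n\to0\iff nQ_L(x_n)\to0. \tag{1}$$

*Step 1: sufficiency.* Assume $\mathrm C(L)$, where $L\le\infty$ is so large that $\mathbb P(y_1\ne0,|t_1|\le L)>0$. Then $Q_L(x)\ge cx^{-2}$ for $x\ge1$, so $x^{-2}=o(m(x))$. Let
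$$A(x)=xm(x)=\int_0^x\big[\mathbb P(Z_1>a)-\mathbb P(Z_1<-a)\big]\,da. \tag{2}$$
Since $A$ is eventually positive, integration by parts gives
$$x^2\big(H(x)-2N(x)\big)=\int_0^x2aA'(a)\,da=2xA(x)-2\int_0^xA(a)\,da\le2x^2m(x)+C.$$
Hence $H\le3m$ eventually.

By continuity, choose $x_n\to\infty$ at which $m\,(N+Q_L)=n^{-2}$. Then $nm(x_n)\to\infty$ and $n(N+Q_L)(x_n)\to0$. Put
$$\Phi=\sum_i\varphi(Z_i/x_n),\qquad J=\sum_i(Z_i/x_n-1)_+ .$$
The variance of $\Phi$ is at most $3nm(x_n)$, so $\Phi/(nm(x_n))\to1$. With probability at least $1-nN(x_n)$, no $Z_i$ is below $-x_n$, and then $S_n/x_n=\Phi+J$. Thus $S_n/x_n\to\infty$, while $V_{n,L}/x_n\to0$ by (1). Taking $L=\infty$ proves the first part of (a).

On the same event,
$$\|Z\|_2/x_n\le\Big(\sum_i\varphi(Z_i/x_n)^2\Big)^{1/2}+J=O_P\big(\sqrt{nm(x_n)}\big)+J .$$
So $\|Z\|_2\le S_n$ with probability tending to one. For finite $L$ we have $V_n\le V_{n,L}+\|Z\|_2/L$, and hence $V_n/S_n\le1/L+o_P(1)$. Letting $L\to\infty$ proves sufficiency in (b).

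*Step 2: consequences of $\mathbb P(S_n<0)\to0$.* This hypothesis holds in both converses. We show that it implies
$$m>0\ \text{ and }\ H\le3m\ \text{ eventually},\qquad N=o(m). \tag{3}$$
Let $x\to\infty$. Put $\bar H=H+|m|$, $n=\lfloor1/\bar H(x)\rfloor$, $Y_i=\max(Z_i/x,-1)$ and $\psi(\theta)=\mathbb Ee^{-\theta Y_1}$. Fix $\theta\ge2$.

Since $Y_1\ge\varphi(Y_1)$, Taylor's formula gives $\psi(2\theta)\le1+C_\theta\bar H$. Thus $\psi(2\theta)^n$ is bounded. Since $\sum Y_i\ge S_n/x$, the Cauchy–Schwarz inequality gives
$$\psi(\theta)^n\le1+\psi(2\theta)^{n/2}\,\mathbb P(S_n<0)^{1/2}=1+o(1).$$
By Bernoulli's inequality, $\psi(\theta)-1\le o(\bar H)$.

On the other hand, $e^{-\theta a}-1+\theta\varphi(a)$ is at least $\theta^2a^2/2$ on $[-1,0]$, and at least $\varphi(a)^2$ on $[0,\infty)$. Taking expectations,
$$\theta m+o(H+|m|)\ge\tfrac12\theta^2N+(H-N).$$
With $\theta=2$, this forces $m>0$ and $H\le3m$ eventually. General $\theta$ then gives $\limsup N/m\le2/\theta$, which proves (3).

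*Step 3: the converse in (a).* Since $V_n\to\infty$, also $x_n\to\infty$. For large $x$, let $n$ be the first index with $x_n\ge x$. By (1),
$$(n-1)Q_\infty(x)\le(n-1)Q_\infty(x_{n-1})\to0 .$$
If no $Z_i$ exceeds $x$, then $S_n/x\le\sum\varphi(Z_i/x)$. Therefore, by (3),
$$1-o(1)\le\mathbb P(S_n\ge x)\le nH+\mathbb E\Big(\sum_i\varphi(Z_i/x)\Big)^2\le6nm+(nm)^2 .$$
So $nm(x)\ge1/7$ eventually, and $Q_\infty=o(m)$.

*Step 4: the converse in (b).* Suppose that $Q_L(x)\ge c\,m(x)$ along a sequence $x\to\infty$, for some finite $L$. Take $n=\lceil1/Q_L(x)\rceil$. By (3), $nm$ and $nH$ are bounded.

Call an observation *bad* if $|t_i|>L$ and $Z_i>x$. The probability that none is bad is at least $(1-H)^n\ge c_1>0$. Conditionally on that event, the observations are still i.i.d., and
$$F=\sum_i\varphi(y_i/x)^21_{\{|t_i|\le L\}}$$
has mean at least $1$ and summands in $[0,1]$. By the Paley–Zygmund inequality, $F\ge1/2$ with conditional probability at least $1/8$.

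Thus, with probability at least $c_1/8$, no observation is bad and $V_n\ge x/\sqrt2$. On this event every $Z_i>x$ satisfies $Z_i\le LV_n$, so
$$S_n/V_n\le\sqrt2\,\Big|\sum_i\varphi(Z_i/x)\Big|+L\,\#\{i:Z_i>x\}.$$
The right side has bounded expectation. This contradicts $S_n/V_n\to\infty$. ∎

### 3.2. Main Result

Define the data-dependent penalty
$$\hat\lambda=\big(\|X^Ty\|_\infty\,\|y\|_2\big)^{1/2}.$$

**Theorem 3.4 (Characterization of sign consistency).**

*(a) A deterministic sign consistent penalty sequence exists if and only if (IR) and $\mathrm C(\infty)$ hold.*

*(b) The following are equivalent:*

1. *The Lasso path contains the correct signs with probability tending to one, that is, $\mathbb P(\mathcal S^*)\to1$.*
2. *(IR) holds, and $\mathrm C(L)$ holds for every finite $L$.*
3. *The penalty $\hat\lambda$ is sign consistent.*

*Proof.* Since $G/n\to\Sigma_{rr}$, Lemma 3.1 shows that $U$ and $\Gamma$ are $O_P(1)$. Also $\alpha$, $\pi$ and $R^2/n$ tend to one.

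*Sufficiency.* Under (IR), the formulas for $\Omega_1$ and $\Omega_2$ show that any penalty, random or not, is sign consistent provided that
$$V_n/\ell\to0\quad\text{and}\quad S_n/\ell\to\infty. \tag{4}$$
Under $\mathrm C(\infty)$, take $\ell=x_n$ from Proposition 3.3(a). Under statement 2, we have $S_n/V_n\to\infty$. Lemma 3.1(ii) then gives $\hat\lambda^2=(1+o_P(1))\|\Sigma w\|_\infty S_nV_n$, so $\hat\lambda$ satisfies (4). Hence 2 implies 3, which clearly implies 1.

*Necessity.* Assume statement 1. Suppose $|\gamma_j|\ge1$ for some $j$. With probability $1/4$, both $\zeta_j$ and $\zeta_j'$ have the sign of $\gamma_j$, and then $\Omega_2$ fails for every $\ell$. So (IR) holds.

On $\Omega_1$, take the inner product with $v$. On $\Omega_2$, consider any one coordinate $j$. Outside an event of vanishing probability, every successful $\ell$ satisfies
$$\ell\alpha K<n\hat\mu\|w\|_1+D_nv^TU,\qquad \pi D_n|\zeta_j|\le3\ell. \tag{5}$$
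Consequently, with probability tending to one,
$$|\zeta_j|\le\frac{3\,(T_n\|w\|_1+v^TU)}{\pi\alpha K}.$$
The right side is independent of the non-degenerate Gaussian $\zeta_j$, so it must tend to infinity. Thus $T_n\to\infty$, and Lemma 3.2 gives $S_n/V_n\to\infty$. Proposition 3.3(b) yields statement 2.

Finally, suppose that a deterministic sequence is sign consistent. The same independence argument, applied to the second inequality in (5), gives $D_n/\ell\to0$. Hence $V_n/\ell\to0$. The first inequality then gives $\mathbb P(S_n\ge c\ell)\to1$. Apply Proposition 3.3(a) with $x_n=c\ell$. ∎

**Corollary 3.4.1.** *Assume (IR), $\mathbb E(t_1y_1)_-<\infty$ and $\mu\in(0,\infty]$.*

*(a) If $\mathbb E|y_1|<\infty$, some deterministic penalty is sign consistent.*

*(b) If $\mathbb E[|y_1|;|t_1|\le L]<\infty$ for all finite $L$, then $\hat\lambda$ is sign consistent.*

*The hypotheses on $(t_1,y_1)$ in (b) hold whenever $y_1=g(t_1)+\epsilon_1$, with $\mathbb E|\epsilon_1|<\infty$ and $g:\mathbb R\to\mathbb R$ non-decreasing and non-constant.*

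*Proof.* We have $xm(x)\to\mu$. Since $x\varphi(a/x)^2\le|a|$, dominated convergence gives $xN(x)\to0$ and $xQ_L(x)\to0$ for the relevant $L$. For the last statement, write
$$t_1y_1=t_1(g(t_1)-g(0))+t_1(g(0)+\epsilon_1).$$
The first term is non-negative with mean in $(0,\infty]$. The second is integrable with mean zero. Finally, $g$ is bounded on $[-L,L]$. ∎

For the penalties used by Zhang et al. (2016), the criterion is especially simple.

**Corollary 3.4.2.** *Let $\lambda^n\asymp n^k$ be deterministic, with $1/2<k<1$. It is sign consistent if and only if (IR) holds, $\mathbb P(|y_1|>x)=o(x^{-1/k})$, and $\mu>0$.*

*Proof.* We have
$$\mathbb P(|y_1|>x)\le Q_\infty(x)=2x^{-2}\int_0^xa\,\mathbb P(|y_1|>a)\,da .$$
Since $1/k<2$, (1) shows that the tail condition is equivalent to $V_n/\ell\to0$, which we proved necessary. The tail condition also gives $\mathbb E|t_1y_1|^b<\infty$ for some $b>1$, so $\mu$ exists. If $\mu>0$, then (4) holds.

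Conversely, consistency implies $\mathrm C(\infty)$, so $\mu=\lim A(x)\ge0$. By (2), $A'(x)\ge-N(x)=-o(A(x)/x)$ almost everywhere, and hence $A(x)\ge x^{-o(1)}$. If $\mu$ were zero, we would have $A(x)=O(x^{1-b})$, a contradiction. ∎

**Extension to Group Lasso.** Replace $\|b\|_1$ by $\sum_jd_j\|b_j\|_2$, with disjoint groups and weights $d_j>0$. Let $r$ collect the active groups, and suppose at least one group is inactive. Define $\gamma$ using the blocks $v_j=d_jw_j/\|w_j\|_2$. Success now means that $\hat w_j=0$ on inactive groups and $\hat w_j^Tw_j>0$ on active groups.

**Corollary 3.4.3.** *Assume Bach's condition: $\|\gamma_j\|_2<d_j$ for every inactive group. Then both parts of Theorem 3.4 hold for the group Lasso, with (IR) deleted.*

*Proof.* Let $\tilde w$ solve the problem restricted to $r$, and let $\tilde v$ be the associated subgradient, which is bounded. As in Lemma 3.1, uniformly in $\ell$,
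$$n\tilde w=n\hat\mu w_r+D_nU-\ell nG^{-1}\tilde v,$$
$$X_z^T(y-X_r\tilde w)=\ell\Sigma_{zr}\Sigma_{rr}^{-1}\tilde v+\pi D_n\zeta+\ell\,O_P(n^{-1/2}).$$
Under (4), $\tilde w/\hat\mu\to w_r$. Hence $\tilde v\to v$, and the optimality conditions for the inactive groups hold with probability tending to one.

Conversely, success implies $\|\tilde v_j\|_2=d_j$, $\tilde v^T\tilde w>0$ and $0<\tilde v^Tw_r\le C$. Outside an event of vanishing probability, the two displays then give
$$\ell\le C(n\hat\mu_++D_n\|U\|_2),\qquad \pi D_n|\zeta_j|\le C\ell .$$
These inequalities replace (5), and the rest of the proof is unchanged. ∎

### 3.3. The exact rate

Put
$$h_i=y_i-\mu t_i,\qquad \nu=\|h\|_2,\qquad \delta=\min_j\frac{1-|\gamma_j|}{\sqrt{(\Sigma_{z|r})_{jj}}},\qquad a_n=\frac{\delta^2(\lambda^n)^2}{8},$$
and define
$$I_n=-\log\mathbb E\exp(-a_n/\nu^2).$$

**Theorem 3.5 (Failure exponent).** *Assume (IR), $\mathbb E|y_1|^b<\infty$ for some $b>1$, and $\mu>0$. Let $\lambda^n=o(n)$ be deterministic with $I_n\to\infty$. Then*
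$$\mathbb P\big(\mathcal S(\lambda^n)^c\big)=\exp\{-(1+o(1))I_n\}.$$

The hypotheses hold in every consistent case of Corollary 3.4.2, because there $\nu\le V_n+\mu R=o_P(\lambda^n)$.

*Proof.* Fix a small $\eta>0$.

*A good event.* A binomial bound gives $\nu^2\ge c_0n$ outside an event of probability $O(e^{-cn})$. Hence $I_n=O(1+\ell^2/n)=o(n)$, and events of exponentially small probability are negligible.

Since $\mathbb Et_1h_1=0$, we can choose $M$ such that
$$|\mathbb E[t_1h_1;|h_1|\le M]|\le\eta\sqrt{c_0}/2,\qquad \mathbb E[t_1^2;|h_1|>M]\le\eta^2/2 .$$
Both truncated variables have exponential moments. By Chernoff's bound and Cauchy–Schwarz, outside a negligible event,
$$|t^Th|\le\eta\sqrt{c_0}\,n+\eta\sqrt n\,\nu\le2\eta\sqrt n\,\nu .$$
Also $D_n^2=\nu^2-(t^Th)^2/R^2$. Standard Gaussian, Wishart and Beta tail bounds therefore give an event $\mathcal G$, with $\mathbb P(\mathcal G^c)=O(e^{-cn})$, on which
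$$R^2\ge n/2,\qquad\|nG^{-1}\|\le C,\qquad\pi\ge1-\eta,\qquad(1-\eta)\nu\le D_n\le\nu,$$
and $\sqrt{\alpha K/n}\,|\zeta'_j|\le\eta(1-|\gamma_j|)$ for all $j$.

*Lower bound.* Take $j$ attaining $\delta$, and suppose by symmetry that $\gamma_j\ge0$. On $\mathcal G$, the event $\Omega_2$ fails if
$$(1-\eta)^2\nu\zeta_j>(1+\eta)\ell(1-\gamma_j).$$
The standard normal tail at $s\ge0$ is at least $c_\eta e^{-(1+\eta)s^2/2}$. By independence and Jensen's inequality, the failure probability is at least
$$c_\eta\exp\{-(1+\eta)^3(1-\eta)^{-4}I_n\}-O(e^{-cn}).$$

*Upper bound for $\Omega_2$.* On $\mathcal G$, failure requires $\nu|\zeta_j|>(1-\eta)\ell(1-|\gamma_j|)$ for some $j$. By Jensen's inequality, this has probability at most $2p\,e^{-(1-\eta)^2I_n}$.

*Upper bound for $\Omega_1$.* On $\mathcal G\cap\{\hat\mu\ge\mu/2\}$, failure requires $\nu\|X_r^Tu\|_2\ge cn$, because $\ell=o(n)$. By Lemma 3.1(ii), this has probability at most $C\,\mathbb Ee^{-cn^2/\nu^2}\le Ce^{-I_n}$ for large $n$.

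It remains to treat $\mathcal G\cap\{\hat\mu<\mu/2\}$, on which $t^Th\le-\mu n/4$. Set $B^2=a_n/(\eta I_n)$. Markov's inequality gives
$$\mathbb P(\nu>B)\le e^{-(1-\eta)I_n}.$$
For the case $\nu\le B$, let $f(\theta)=\mathbb E\exp(-\theta t_1h_1-\Lambda\theta^2h_1^2)$. The exponent is at most $t_1^2/(4\Lambda)$. So for $\theta>0$, the difference quotient of the integrand is bounded above by $|t_1h_1|e^{t_1^2/(4\Lambda)}$. By Hölder's inequality, this is integrable when $\Lambda$ is large. The reverse Fatou lemma gives
$$\limsup_{\theta\downarrow0}\frac{f(\theta)-1}{\theta}\le-\mathbb Et_1h_1=0 .$$
Thus $f(\theta)\le e^{\theta\mu/8}$ for $0<\theta\le\theta_0$. With $\theta=\min\{\theta_0,\mu n/(16\Lambda B^2)\}$,
$$\mathbb P(t^Th\le-\mu n/4,\ \nu\le B)\le e^{-\theta\mu n/4+\Lambda\theta^2B^2}f(\theta)^n\le e^{-c\min(n,\,n^2/B^2)}.$$
Both $n$ and $n^2/B^2=\eta I_nn^2/a_n$ are of larger order than $I_n$. Letting $\eta\downarrow0$ finishes the proof. ∎

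**Corollary 3.5.1.** *Assume (IR) and $\mu>0$, and let $\lambda^n\asymp n^k$ with $1/2<k<1$.*

*(a) If $\mathbb P(|y_1|>x)\le x^{-b+o(1)}$ with $b>1/k$, the failure probability is at most $n^{1-bk+o(1)}$. Equality in the hypothesis gives equality in the conclusion.*

*(b) Let $y_1=g(t_1)+\epsilon_1$, with Gaussian noise and $g$ a polynomial of degree $d\ge2$ with leading coefficient $\beta$. Put $\sigma^2=\mathbb Eh_1^2$. Then*
$$-\log\mathbb P\big(\mathcal S(\lambda^n)^c\big)\sim\begin{cases}\dfrac{\delta^2(\lambda^n)^2}{8\sigma^2n},&k<\dfrac{d+1}{2d},\\[3mm]\dfrac{d+1}{2d}\Big(\dfrac{d\,\delta^2(\lambda^n)^2}{4\beta^2}\Big)^{1/(d+1)},&k>\dfrac{d+1}{2d}.\end{cases}$$

*Proof.* (a) Fix $b'\in(1/k,b)$, so that $\mathbb E|h_1|^{b'}<\infty$. Let $B=\lambda^n/\log^2n$. Then
$$\mathbb E\exp\sum_i\varphi(h_i/B)^2\le\exp\big(CnB^{-\min(b',2)}\big)=O(1).$$
Separating the event $\max|h_i|>B$, we get
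$$\mathbb P(\nu>B\log n)\le CnB^{-b'}+Ce^{-\log^2n}.$$
When $\nu\le B\log n$, we have $a_n/\nu^2\ge c\log^2n$. Letting $b'\uparrow b$ gives the upper bound. The lower bound follows from $e^{-I_n}\ge e^{-\delta^2/8}\,\mathbb P(\max|h_i|>\lambda^n)$.

(b) We use the classical truncation argument for one large summand (cf. Nagaev, 1969). We have $-\log\mathbb P(h_1^2>s)\sim c_*s^{1/d}$, where $c_*=|\beta|^{-2/d}/2$. Let $W=\sum_ih_i^21_{\{|h_i|>\log^dn\}}$. For $c<c_*$, subadditivity of $s^{1/d}$ gives
$$\mathbb Ee^{cW^{1/d}}\le\big(1+\mathbb E[e^{c|h_1|^{2/d}};|h_1|>\log^dn]\big)^n=O(1).$$
By Hoeffding's inequality, $\nu^2-W\le(\sigma^2+\eta)n$ except with probability $\exp(-n^{1-o(1)})$. This is negligible because $I_n=O(n^{2k-1})$. Hence
$$I_n\ge\min_{s\ge0}\Big\{\frac{a_n}{(\sigma^2+\eta)n+s}+cs^{1/d}\Big\}-O(1).$$
Requiring $h_1^2\ge s$ and $\sum_{i\ge2}h_i^2\ge(\sigma^2-\eta)n$ gives the matching upper bound, with $\sigma^2-\eta$ and any $c>c_*$.

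If $k<(d+1)/(2d)$, then $n^{1/d}\gg a_n/n$, so the minimizer is $o(n)$. If $k>(d+1)/(2d)$, the minimizer is asymptotic to $(da_n/c)^{d/(d+1)}\gg n$. Evaluate the minimum in each case, and let $\eta\to0$ and $c\to c_*$. ∎

### 3.4. Growing dimension

Now let $p\to\infty$ with $n$, and let $q\le p/2$. The link and the noise may change arbitrarily with $n$. Define
$$M_r(b)=\max_j\frac{b_j}{(w_r)_j},\qquad M_z(b)=\max_j\max\Big\{\frac{b_j}{1-\gamma_j},\frac{-b_j}{1+\gamma_j}\Big\},\qquad\kappa=M_r(\Sigma_{rr}^{-1}v).$$
Let $w_{\min}$ be the smallest non-zero $|w_j|$. For a fixed $C_0$, assume that the eigenvalues of $\Sigma$ lie in $[1/C_0,C_0]$ and that
$$\|\gamma\|_\infty\le1-1/C_0,\qquad\|\Sigma_{rr}^{-1}v\|_\infty\le C_0,\qquad\kappa\ge1/(C_0w_{\min}).$$
The last condition holds when $\Sigma_{rr}=I$. It also holds when the non-zero $|w_j|$ are comparable, since $\kappa\ge K/\|w\|_1$.

With $\xi\sim\mathcal N(0,\Sigma_{rr}^{-1})$, put
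$$\rho=\mathbb EM_z(\zeta),\qquad\Psi(a)=\mathbb EM_r(a\Sigma_{rr}^{-1}v+\xi),\qquad T^*=\inf_{\rho\le a<\sqrt{n/K}}\frac{\Psi(a)}{\sqrt{1-a^2K/n}} .$$
None of these quantities depends on the link or the noise.

**Theorem 3.6 (Sharp threshold for all links).**

*(a) If $\liminf\rho^2K/n>1$, then $\mathbb P(\mathcal S^*)\to0$.*

*(b) If $\limsup\rho^2K/n<1$, then for every $\eta>0$,*
$$\mathbb P\big(\mathcal S^*,\ T_n\le(1-\eta)T^*\big)+\mathbb P\big((\mathcal S^*)^c,\ T_n\ge(1+\eta)T^*\big)\to0 .$$

*Proof.* We have $K\asymp q$. Sudakov's inequality and the union bound give $\rho\asymp\sqrt{\log p}$. In the sup norm, $M_z$ and $M_r$ are Lipschitz with constants $C_0$ and $1/w_{\min}$.

*Uniform concentration.* Let $Z,Z'$ be i.i.d. centred Gaussian vectors of dimension at most $p$, with covariance at most $C_0I$. Let $F$ be $1$-Lipschitz in the sup norm, and let $\|b\|_\infty\le C_0$. For fixed $M$,
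$$\sup_{0\le a\le M\rho,\ \theta}\big|F(ab+Z\cos\theta+Z'\sin\theta)-\mathbb EF(ab+Z)\big|=o_P(\rho). \tag{6}$$
Indeed, each term has bounded variance by the Gaussian Poincaré inequality. A finite net in $(a/\rho,\theta)$ then suffices, since $\|Z\|_\infty+\|Z'\|_\infty=O_P(\rho)$.

*The irrelevant features.* By (6), uniformly in $\ell$, the event $\Omega_2$ reads
$$(1+o_P(1))\,\rho\,\big(\pi^2D_n^2+\alpha\ell^2K/n\big)^{1/2}\le\ell .$$
Since $\alpha\ge1-o_P(1)$, this proves (a).

In case (b), $q=o(n)$, so $\alpha$ and $\pi$ tend to one. Put
$$\Delta=(D_n^2+\ell^2K/n)^{1/2},\qquad a=\ell/\Delta,\qquad\sin\theta=a\sqrt{K/n},\qquad\cos\theta=D_n/\Delta .$$
Then
$$\Omega_2=\{a\ge(1+o_P(1))\rho\},\qquad\Omega_1=\{n\hat\mu>\Delta\,M_r(a\Gamma-U\cos\theta)\}. \tag{7}$$

*The relevant features.* We claim that, uniformly for $\rho/2\le a\le\sqrt{n/K}$,
$$M_r(a\Gamma-U\cos\theta)=(1+o_P(1))\Psi(a). \tag{8}$$
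By Lemma 3.1(iii), it suffices to prove this when $y\sim\mathcal N(0,I_n)$ is independent of $X$.

Choose $\Theta$ with $\Theta\Theta^T=\Sigma_{rr}^{-1}$ and $\Theta^Tv=\sqrt Ke_1$. Then $W=X_r\Theta$ has i.i.d. standard normal entries. Write $W=[W_1,W_2]$, where $W_1$ is the first column, and set
$$Z_1=(W^TW)^{-1/2}W^Ty,\qquad Z_2=-(W_2^TW_2)^{-1/2}W_2^TW_1 .$$
Both are standard Gaussian. Moreover $Z_1$ is independent of $W$, and $Z_2$ is independent of $W_2$. Direct calculation and block inversion give
$$U=\frac{\sqrt n}{D_n}\Big[\Theta(W^TW/n)^{-1/2}Z_1-\sqrt n\,\hat\mu w_r\Big],$$
$$\Gamma=\alpha\Big[\Sigma_{rr}^{-1}v+\sqrt{K/n}\ \Theta\begin{pmatrix}0\\(W_2^TW_2/n)^{-1/2}Z_2\end{pmatrix}\Big].$$
Since $q=o(n)$, both normalized Gram matrices tend to the identity in operator norm. Replacing them by the identity creates conditionally Gaussian errors whose coordinate variances are uniformly $o_P(1)$. These errors have sup norm $o_P(\rho)$. Also $D_n/\sqrt n\to1$ and $\sqrt n\hat\mu=O_P(1)$.

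Let $Z_0$ be a further independent standard normal variable. Put $\xi=\Theta Z_1$ and $\xi'=\Theta(Z_0,Z_2^T)^T$. These are independent $\mathcal N(0,\Sigma_{rr}^{-1})$ vectors, and $Z_0$ contributes $O_P(1)$ in sup norm. Thus, in sup norm and uniformly in $a$,
$$a\Gamma-U\cos\theta=\alpha\big(a\Sigma_{rr}^{-1}v+\xi'\sin\theta-\xi\cos\theta\big)+o_P(\rho).$$
Jensen's inequality gives $\Psi(a)\ge a\kappa\ge a/(C_0w_{\min})$. So (6) proves (8) for $a\le M\rho$. For $a>M\rho$, both $\Psi(a)$ and $M_r$ of the vector in parentheses are within $O_P(\rho/w_{\min})$ of $a\kappa$. This is a relative error of $O_P(1)/M$, and letting $M\to\infty$ proves (8).

*Conclusion.* Suppose $D_n>0$. As $\ell$ varies, $a$ ranges over $(0,\sqrt{n/K})$. By (7) and (8), success means
$$a\ge(1+o_P(1))\rho\quad\text{and}\quad T_n>(1+o_P(1))\frac{\Psi(a)}{\sqrt{1-a^2K/n}} .$$
The function $\Psi$ is $C_0/w_{\min}$-Lipschitz, and $\rho^2K/n$ is bounded away from one. So for small $s$, the last ratio changes by a factor $1+O(s)$ on $[(1-s)\rho,(1+s)\rho]$. This proves (b) when $D_n>0$.

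If $D_n=0$, then $a=\sqrt{n/K}$ for every $\ell$. Outside an event of vanishing probability, (7) and (8) show that some $\ell$ succeeds exactly when $\hat\mu>0$. This agrees with our convention for $T_n$. ∎

**Corollary 3.6.1.** *In case (b), fix the link and the noise, with $\mu>0$.*

*(a) Suppose $\sigma^2=\mathbb Ey_1^2-\mu^2\in(0,\infty)$. If $\limsup\sqrt n\mu/(\sigma T^*)<1$, then $\mathbb P(\mathcal S^*)\to0$. If $\liminf\sqrt n\mu/(\sigma T^*)>1$, some deterministic penalty is sign consistent.*

*(b) Suppose $\mathbb P(|y_1|>x)\sim x^{-b}$ with $1<b<2$. Let $Y_b$ be the positive $(b/2)$-stable limit in law of $V_n^2/n^{2/b}$. If $\mu n^{1-1/b}/T^*\to s\in(0,\infty)$, then*
$$\mathbb P(\mathcal S^*)\to\mathbb P(Y_b<s^2)\in(0,1).$$

*Proof.* In (a), $\hat\mu\to\mu$ and $D_n/\sqrt n\to\sigma$, which gives the first claim. For the second, choose $a\ge(1+\eta)\rho$ at which the ratio defining $T^*$ is at most $(1+O(\eta))T^*$. Take $\ell=a\sigma\sqrt n\,(1-a^2K/n)^{-1/2}$. Then $\ell/\Delta=(1+o_P(1))a$, and (7) and (8) give success for small $\eta$.

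In (b), $\hat\mu\to\mu$, and $D_n/V_n\to1$ by Lemma 3.2. So $T_n/(\mu n^{1-1/b})$ converges in law to $Y_b^{-1/2}$, which has a continuous distribution. Apply Theorem 3.6. ∎

## 4. Examples

The criteria can be evaluated directly, so we give calculations in place of simulations. Throughout, (IR) holds. The noise is additive centred Gaussian unless stated otherwise.

**Singular links.** Let $g(u)=\operatorname{sign}(u)|u|^{-a}$ with $a>0$. For $a<1$, Corollary 3.4.1 gives sign consistency, although $g'$ is not integrable. For $a\ge1$, we have $Q_1(x)\ge cx^{-1/a}$, while
$$|m(x)|\le x^{-1/a}\,\mathbb E|t_1y_1|^{1/a}=O(x^{-1/a}).$$
So no tuning rule is sign consistent. The failing example $g(u)=1/u$ of Zhang et al. (2016) lies exactly on the boundary.

**The two criteria differ.** For $g(u)=e^{u^3}$, the penalty $\hat\lambda$ is sign consistent by Corollary 3.4.1. Put $x=e^{s^3}$. Then $Q_\infty(x)\ge\frac12\mathbb P(t_1>s)$, whereas
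$$|m(x)|\le\frac Cx+\mathbb P(t_1>s-1/s)+\int_1^{s-1/s}ue^{u^3-s^3-u^2/2}\,du=O(\mathbb P(t_1>s)).$$
Here the integrand is increasing, so the integral is $O(s^2e^{-3s-s^2/2})$. Thus $\mathrm C(\infty)$ fails, and no deterministic penalty is sign consistent.

**Non-linearity can rescue the Lasso.** Take standard Cauchy noise and a non-decreasing $g$ with $g(0)=0$. Then $N(x)=O(1/x)$, and $Q_L(x)\asymp1/x$ for finite $L$. By symmetry of the noise and monotone convergence,
$$xm(x)=\mathbb E\int_0^{t_1g(t_1)}\mathbb P\big(|a+t_1\epsilon_1|<x\ \big|\ t_1\big)\,da\ \uparrow\ \mathbb E\,t_1g(t_1).$$
So sign consistency is attainable exactly when $\mathbb E\,t_1g(t_1)=\infty$. It is impossible for the correctly specified linear model, but holds for $g(u)=ue^{u^2/2}$.

**Rates.** The link $g(u)=u(1+u^2)^{-1}e^{u^2/8}$ satisfies the assumptions of Zhang et al. (2016) and has $\mathbb P(|y_1|>x)=x^{-4+o(1)}$. Its failure probability is $n^{1-4k+o(1)}$, so this exponent is optimal for their class. For their cubic test link, the negative logarithm of the failure probability has order $n^{2k-1}$ when $k<2/3$, and order $n^{k/2}$ when $k>2/3$.

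**Independent features.** Let $\Sigma=I$, and let the non-zero weights be $\pm q^{-1/2}$. In case (b) of Theorem 3.6,
$$(T^*)^2\sim\frac{2q(\sqrt{\log p}+\sqrt{\log q})^2}{1-2q\log p/n}.$$
For a response with finite variance, the critical sample size is therefore
$$2q\log p+\frac{2\sigma^2}{\mu^2}\,q\big(\sqrt{\log p}+\sqrt{\log q}\big)^2 .$$
This supplies the constant left unspecified by Neykov et al. (2016), using two moments instead of four. For tail index $b\in(1,2)$, the required sample size has order $(q\log p)^{b/(2b-2)}$, and the transition follows a stable distribution function.

## 5. Conclusion

For Gaussian features, we have characterized the links and noise distributions for which the Lasso is sign consistent. A deterministic penalty must control all large responses. A data-dependent penalty need only control those that are misaligned with the index or occur at bounded index values. We have also obtained the exact failure exponent for sublinear penalties and a high-dimensional threshold valid for all links. The proofs use Gaussianity of the features through Lemma 3.1, and we do not treat other feature distributions.
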